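# Directed Chain Generators That Never Forget: A Sharp Regularity Threshold for Decorrelation

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed chain GAN produces a time series by feeding a training path through a chain of $q$ nodes, each solving an SDE with fresh Brownian noise. Min, Hu and Ichiba (2023) proved that, for smooth uniformly elliptic coefficients, the squared influence of the training path on Lipschitz statistics of the output decays like $c^q/q!$ or faster. We determine how far this guarantee extends to bounded, uniformly elliptic coefficients whose spatial $\alpha$-Hölder seminorm is $L^p$ in time. Every such chain decorrelates if and only if $\alpha p\ge2$. For $\alpha p<2$ we construct a scalar, driftless, time-dependent example in which every step is well posed, yet the directed chain SDE has several solutions. Under one of them, a fixed Lipschitz statistic of the input and the same statistic of the output have correlation above $0.99$ at every depth. For $\alpha<1$ and $\alpha p\ge 2$, the squared influence is at most $c^q/(q!)^\alpha$ in every dimension, and a time-homogeneous example attains this rate up to the value of $c$.

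## 1 INTRODUCTION

Synthetic time series are meant to be new samples, so a generator that reads real data must eventually forget them. The directed chain GANs (DC-GANs) of Min et al. (2023) insert a real path into the coefficients of an SDE, insert the solution into a second copy of the SDE, and continue in this way. Their Theorem 2.2, stated formally as Theorem B.5, shows that dependence on the real path decays factorially. It assumes that the coefficients are smooth and that the noise is uniformly elliptic.

Every node injects non-degenerate noise, and no node acts on its predecessors. One might therefore expect smoothness to affect only the speed of forgetting. We show that without enough regularity the chain need not forget at all, and we locate the threshold.

**Contribution.** We consider bounded, uniformly elliptic coefficients whose $\alpha$-Hölder seminorm in space belongs to $L^p$ in time.

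For $\alpha p<2$, we build a time-dependent scalar volatility that carries one bit of the input to every depth (Theorem 2.1). The bit can be read from the terminal value of the output with arbitrarily small error. Every finite chain has a unique law, but the directed chain SDE does not. The ellipticity ratio of the example is large.

For $\alpha p\ge2$, including the critical case, the solution is unique and the chain decorrelates. When $\alpha<1$ the rate is $c^q/(q!)^\alpha$ (Theorem 2.2), and the exponent $\alpha$ cannot be improved (Theorem 2.3). Thus the worst-case behavior jumps from factorial decay to no decay.

**Related Literature.** Directed chain SDEs were introduced by Detering et al. (2020) with Lipschitz drift and additive noise. Ichiba and Min (2022) allowed Lipschitz volatility. Lacker et al. (2023) proved correlation decay for Lipschitz diffusions on sparse graphs. These works and Min et al. (2023) compare solutions driven by the same noise and apply Gronwall's inequality. That argument needs the Lipschitz constant of the volatility to be square integrable in time. The case $\alpha=1$ of Theorem 2.1 shows that no method can lower this exponent, even under ellipticity. We know of no earlier elliptic directed chain that fails to forget on a finite horizon.

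The idea of passing information from arbitrarily fine scales to a macroscopic one comes from the non-uniqueness examples of Nadirashvili (1997) and Safonov (1999) in dimension at least three. In our example each equation is one-dimensional and well posed, so the effect is due to the length of the chain. Bergerhausen et al. (2026) obtain non-uniqueness for McKean–Vlasov equations with Hölder volatility, where the interaction is through the law. Galeati and Gerencsér (2022) study related scaling thresholds for the drift of a single SDE.

Uniqueness with Hölder coefficients is known for several classes of equations in Hilbert space (Athreya et al., 2006; Bass and Perkins, 2011). Our upper bound uses classical freezing of coefficients, as in Bass and Perkins (2009), applied to one node at a time. Estimates in one direction that are insensitive to the other variables appear in Dong and Kim (2011) and Krylov and Priola (2017). The proof of Theorem 2.3 is a duality argument in the style of Holley and Stroock (1979). Lemma B.1(a) is a crude form of the small-ball bounds for controlled martingales of Armstrong and Zeitouni (2016).

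## 2 DIRECTED CHAIN SDEs AND DEPENDENCE DECAY

We write $X_k$ for the path of node $k$ and $X_k(t)$ for its value at time $t$.

### 2.1 Directed Chain SDEs with Rough Coefficients

The directed chain SDE (DC-SDE) in $\mathbb R^N$ on $[0,T]$ is
$$
dX(t)=V_0(t,X(t),\tilde X(t))\,dt+V_1(t,X(t),\tilde X(t))\,dB(t),\qquad \mathrm{Law}(X)=\mathrm{Law}(\tilde X), \tag{1}
$$
where $X(0)=\xi\in L^2$, and $\xi$, $\tilde X$, $B$ are independent. Only $b=V_0$ and $a=V_1V_1^\top$ affect the laws, so we take $V_1=a^{1/2}$.

**Assumption 2.1.** The functions $a(t,x,y)$ and $b(t,x,y)$ are Borel, and continuous in $(x,y)$ for each $t$. For some $0<\lambda\le\Lambda$, we have $\lambda I\le a\le\Lambda I$ and $|b|\le\Lambda$.

Let $[\cdot]_\alpha$ be the $\alpha$-Hölder seminorm in $(x,y)$, and put $h_\alpha(t)=[a(t,\cdot)]_\alpha+[b(t,\cdot)]_\alpha$. For $\alpha\in(0,1]$ and $p\in[1,\infty]$, let $\mathcal H(\alpha,p)$ be the class of models $(N,T,\xi,a,b)$ that satisfy Assumption 2.1 and have $h_\alpha\in L^p(0,T)$.

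**Definition 2.1.** The generator is *well defined* if, for every continuous path $\omega$, the martingale problem with coefficients $a(t,x,\omega(t))$ and $b(t,x,\omega(t))$ is well posed. Let $Q(\omega,\cdot)$ be the law of its solution started from $\mathrm{Law}(\xi)$. The *chain with input $X_1$* is the Markov chain $X_1,X_2,\dots$ on path space with kernel $Q$. A *solution* of the DC-SDE is a path law $\mu$ with $\mu Q=\mu$.

For Lipschitz coefficients this agrees with the definition of Min et al. (2023). In general, a solution $\mu$ yields a weak solution of (1). Indeed, draw $\tilde X\sim\mu$ and $X\sim Q(\tilde X,\cdot)$. Then $\int V_1^{-1}(dX-b\,dt)$ is a Brownian motion conditionally on $(\tilde X,X(0))$.

For a Lipschitz function $\varphi$ and an input $X_1\sim\mu$, Min et al. measure dependence by
$$
\mathcal D_q(\varphi;\mu)=\mathbb E\Big[\sup_{t\le T}\big|\mathbb E[\varphi(X_q(t))\mid X_1]-\mathbb E\varphi(X_q(t))\big|^2\Big].
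$$
This is at most the worst-case quantity
$$
\Delta_q(\varphi)=\sup_{t\le T}\ \sup_{\omega,\omega'}\big|\mathbb E^{\omega}\varphi(X_q(t))-\mathbb E^{\omega'}\varphi(X_q(t))\big|^2,
$$
where $\mathbb E^\omega$ refers to the input $X_1=\omega$.

**Problem 2.1.** For which $(\alpha,p)$ must these quantities tend to zero, and how fast?

### 2.2 The Threshold

**Theorem 2.1 (A chain that never forgets).** Let $\alpha\in(0,1]$ and $p\ge1$ satisfy $\alpha p<2$, and let $0<\eta\le1/100$. There are a model in $\mathcal H(\alpha,p)$ with $N=T=1$, $\xi=0$, $b=0$ and $a(t,\cdot)$ smooth for every $t$, and a Lipschitz function $\varphi:\mathbb R\to[0,1]$, with the following properties.

(a) The generator is well defined.

(b) For every $q\ge2$, we have $\mathbb E\varphi(X_q(1))\le\eta$ if the input is the zero path, and $\mathbb E\varphi(X_q(1))\ge1-\eta$ if the input is $\sqrt\Lambda$ times a Brownian motion.

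(c) The DC-SDE has two distinct solutions. Their average $\mu$ is also a solution. With $X_1\sim\mu$, for every $q\ge2$,
$$
\mathrm{Corr}\big(\varphi(X_1(1)),\varphi(X_q(1))\big)\ge1-13\eta,\qquad \mathcal D_q(\varphi;\mu)\ge\tfrac1{25}.
$$

Section 3 gives the construction, and Appendix B.1 gives the proof. The next theorem shows that the range $\alpha p<2$ cannot be enlarged.

**Theorem 2.2 (Decay at the threshold).** Let $\alpha\in(0,1)$. For every model in $\mathcal H(\alpha,2/\alpha)$, the generator is well defined and the DC-SDE has exactly one solution. For every $K$-Lipschitz $\varphi$ and every $q\ge2$,
$$
\Delta_q(\varphi)\le K^2\frac{c^q}{(q!)^\alpha},
$$
where $c$ depends only on $N,T,\lambda,\Lambda,\alpha$ and $\|h_\alpha\|_{L^{2/\alpha}}$.

**Theorem 2.3 (Matching lower bound).** Let $\alpha\in(0,1)$, $T>0$, $N=1$ and $b=0$, and let $\xi$ be uniform on $[0,2\pi]$. Set $c_j=\frac12(1-2^{-\alpha})2^{-j\alpha}$ and
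$$
a(x,y)=1-\sum_{j\ge0}c_j\cos\big(2^j(x-y)\big),\qquad \varphi(x)=\sum_{j\ge0}4^{-j}\cos(2^jx).
$$
This model belongs to $\mathcal H(\alpha,\infty)$, and $\varphi$ is Lipschitz. There is $c>0$ such that the unique solution $\mu$ satisfies $\mathcal D_q(\varphi;\mu)\ge c^q/(q!)^\alpha$ for all $q\ge2$.

These two theorems are proved in Appendices B.2 and B.3.

**Corollary 2.4.** Let $\alpha\in(0,1]$ and $p\in[1,\infty]$. Each of the following statements holds for all models in $\mathcal H(\alpha,p)$ if and only if $\alpha p\ge2$.

1. The DC-SDE has exactly one solution.
2. $\mathcal D_q(\varphi;\mu)\to0$ for every solution $\mu$ and every Lipschitz $\varphi$.

*Proof.* Combine Theorems 2.1 and 2.2. For $\alpha=1$, use the inclusion $\mathcal H(1,2)\subset\mathcal H(\frac12,4)$, which follows from $[f]_{1/2}^2\le2\|f\|_\infty[f]_1$. ∎

## 3 PROPOSED CONSTRUCTION: A SELF-SIMILAR VOLATILITY

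The stored bit is whether a node accumulates quadratic variation slowly or quickly. A node cannot observe this rate directly, since it sees only the current position of its neighbor. We therefore first gather all nodes near a lattice and then wait briefly. A slow neighbor stays near the lattice and a fast one leaves it, so its position now reveals its rate. The receiving node then adopts that rate for a much longer time. Repeating this at all scales regenerates the bit at every node.

### 3.1 Generator

**Parameters.** Given $\alpha,p,\eta$ as in Theorem 2.1, define $\kappa,r,\epsilon$ by
$$
\kappa=1-\alpha p/2,\qquad 9r^{1/8}=\eta/12,\qquad \epsilon=\eta r/240 .
$$
Let $\Lambda$ be sufficiently large in terms of these constants, and set
$$
\theta=\Lambda^{-1},\qquad \delta=\Lambda^{-12},\qquad m=\lceil\Lambda^\kappa\rceil\le\Lambda .
$$
Write $\|x\|_{\mathbb Z}$ for the distance from $x$ to $\mathbb Z$. Fix a smooth 1-periodic function $\psi:\mathbb R\to[0,1]$ that vanishes where $\|y\|_{\mathbb Z}\le4\epsilon$ and equals $1$ where $\|y\|_{\mathbb Z}\ge5\epsilon$.

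The interval $[0,1)$ is the *cycle* of generation $0$. Each cycle $J=[t_0,t_0+\ell^2)$ is divided into three phases according to $s=(t-t_0)/\ell^2$.

**Reset Phase.** For $0\le s<\frac12-\theta$, put
$$
a(t,x,y)=\tfrac\Lambda2\big(\delta+\sin^2(\pi x/\ell)\big).
$$

**Probing Phase.** The part $\frac12-\theta\le s<\frac12$ is cut into $m$ equal half-open intervals. These are cycles of the next generation, and the definition is applied to them recursively.

**Amplifying Phase.** For $\frac12\le s<1$, put
$$
a(t,x,y)=\tfrac\Lambda2\big(\delta+\psi(y/\ell)\big).
$$

**Regularity.** The cycles of generation $g$ have length $(\theta/m)^g$ each and total length $\theta^g$. Hence $a$ has been defined outside a null set of times, on which we put $a=\Lambda$. Assumption 2.1 holds with $\lambda=\Lambda\delta/2$.

In the reset and amplifying phases of generation $g$ we have $h_\alpha\le C(m/\theta)^{g\alpha/2}$. Therefore
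$$
\int_0^1h_\alpha^p\,dt\le C^p\sum_{g\ge0}\big(\Lambda^{-\kappa}m^{1-\kappa}\big)^g\le C^p\sum_{g\ge0}\big(2\Lambda^{-\kappa^2}\big)^g<\infty ,
$$
and the model belongs to $\mathcal H(\alpha,p)$.

### 3.2 Two Persistent States

Let $\mathcal F_t$ be the history of the chain up to time $t$, and let $\langle X_k\rangle_J$ be the quadratic variation of $X_k$ over $J$.

**Definition 3.1.** Node $k$ is *quiet* if $\mathbb E[\langle X_k\rangle_J\mid\mathcal F_{\inf J}]\le7|J|$ for every cycle $J$. It is *loud* if $\mathbb E[\langle X_k\rangle_J\mid\mathcal F_{\inf J}]\ge\Lambda|J|/8$ for every cycle $J$.

**Proposition 3.1.** If the input is $\sqrt\Lambda$ times a Brownian motion, every node is loud.

**Proposition 3.2.** If the input is the zero path, every node is quiet.

Both are proved in Appendix B.1. Proposition 3.2 is the more delicate. A scalar node uses the same coordinate to send and to receive, so one false alarm moves the next node off the lattice and starts a cascade. We show that such a cascade rarely crosses $\Lambda^{3/2}$ nodes in one cycle, whereas each node starts one with probability $O(\Lambda^{-3})$.

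## 4 CONSEQUENCES FOR DC-GANs

### 4.1 The Independence Metric

Min et al. (2023) assess independence through the cross-correlation of $X_1(t)$ and $X_q(t)$. In Theorem 2.1(c) the drift and the initial value vanish, so $\mathbb E[X_q(t)\mid X_1]=0$. That score is therefore exactly zero for all $t>0$ and $q\ge2$. Nevertheless $\varphi(X_1(1))$ and $\varphi(X_q(1))$ are almost perfectly correlated.

### 4.2 Smooth Generators

Even for smooth coefficients, ellipticity and a norm with $\alpha p<2$ do not determine a depth that suffices for all inputs.

**Corollary 4.1.** Let $\alpha p<2$. There are constants $\lambda,\Lambda,H>0$ and a Lipschitz function $\varphi:\mathbb R\to[0,1]$ with the following property. For every $q\ge2$, some scalar driftless model with $a\in C_b^\infty([0,1]\times\mathbb R^2)$, $\lambda\le a\le\Lambda$ and $\|h_\alpha\|_{L^p}\le H$ has $\Delta_q(\varphi)\ge0.9$.

*Proof.* Take the example with $\eta=1/100$, extend $a$ by $\Lambda$ outside $[0,1)$, and mollify it in $(t,x,y)$. This preserves the ellipticity bounds and does not increase $\|h_\alpha\|_{L^p}$. The mollifications converge to $a$ uniformly in $(x,y)$ at every time interior to a reset or amplifying phase, hence at almost every time. By Lemma A.1, for fixed $q$, the two expectations in Theorem 2.1(b) converge. Their difference eventually exceeds $0.95$. ∎

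## 5 CONCLUSION

For bounded, uniformly elliptic coefficients in $L^p_tC^\alpha_x$, the decorrelation guarantee for DC-GANs extends exactly to $\alpha p\ge2$. Within that range, and for $\alpha<1$, its optimal form is $c^q/(q!)^\alpha$. Outside it, a scalar chain can retain a bit of its input forever.

The counterexample uses time dependence and a large ellipticity ratio. We do not know whether a time-homogeneous scalar example exists, or one with jointly continuous coefficients. Our upper bound assumes bounded coefficients, whereas Min et al. allow linear growth. Finally, the results concern continuous time: an Euler scheme with $J$ time steps is independent of its input once $q>J+1$.

## A Preliminaries on Directed Chain SDEs

We use three facts about martingale problems with bounded Borel coefficients, all from Stroock and Varadhan (1979).

- **(F1)** A solution exists if the coefficients are continuous in space (Theorem 6.1.7).
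- **(F2)** Uniqueness holds if, from every starting time and point, all solutions have the same one-time marginals (Theorem 6.2.3).
- **(F3)** In dimension one, the problem is well posed if the diffusion coefficient is bounded away from zero (Exercise 7.3.3).

In the next two lemmas, Assumption 2.1 holds and the generator is well defined.

**Lemma A.1.** The map $\omega\mapsto Q(\omega,\cdot)$ is weakly continuous. For every path law $\nu$, the averages $n^{-1}\sum_{k=1}^n\nu Q^k$ have a limit point, and every limit point is a solution.

Suppose also that $(a_n,b_n)$ satisfy Assumption 2.1 with common constants, have well-defined generators $Q_n$, and converge to $(a,b)$ uniformly in $(x,y)$ for almost every $t$. Then $\nu Q_n^k\to\nu Q^k$ for each $k$.

*Proof.* Since the coefficients are bounded, the laws $Q_n(\omega,\cdot)$ form a tight family over all $n$ and $\omega$. Let $\omega_n\to\omega$. By dominated convergence, every limit point of $Q_n(\omega_n,\cdot)$ solves the martingale problem for $(a,b,\omega)$, and so equals $Q(\omega,\cdot)$. The last assertion follows by induction on $k$. Taking $Q_n=Q$ gives continuity.

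The averages are tight, and applying $Q$ changes the $n$th average by at most $2/n$ in total variation. By continuity, their limit points are fixed by $Q$. ∎

For a chain $X_1,\dots,X_q$, set
$$
\mathcal F_t=\sigma(X_j(s):j\le q,\ s\le t),\qquad \mathcal G^k_t=\mathcal F_t\vee\sigma(X_1,\dots,X_{k-1}).
$$

**Lemma A.2.** For $k\ge2$, the process $M_k=X_k-\int_0^\cdot b(s,X_k,X_{k-1})\,ds$ is a $\mathcal G^k$-martingale, hence an $\mathcal F$-martingale, with bracket $\int_0^\cdot a(s,X_k,X_{k-1})\,ds$. Also, $\langle M_j,M_k\rangle=0$ for $2\le j<k$. A Brownian input is a Brownian motion for $\mathcal F=\mathcal G^1$.

*Proof.* By well-posedness, the restriction of $Q(\omega,\cdot)$ to $[0,t]$ depends only on $\omega|_{[0,t]}$. Hence the conditional law of $(X_{k+1},\dots,X_q)|_{[0,t]}$ given $X_1,\dots,X_k$ depends only on $X_k|_{[0,t]}$. For an integrable function of $X_1,\dots,X_k$, conditioning on $\mathcal G_t^k$ is therefore the same as conditioning on $X_1,\dots,X_{k-1}$ and $X_k|_{[0,t]}$. This proves the first and last assertions.

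For $j<k$, the whole path $M_j$ is $\mathcal G_0^k$-measurable. Along a partition, each component of $\sum_i\Delta_iM_j\otimes\Delta_iM_k$ thus has second moment at most $\Lambda\cdot\mathrm{mesh}\cdot\mathbb E\sum_i|\Delta_iM_j|^2$. This tends to zero with the mesh. ∎

## B Additional Lemmas and Proofs

### B.1 Proof of Theorem 2.1

Part (a) follows from (F3). We begin with estimates for the probing and reset phases.

**Lemma B.1.** Let $M$ be a continuous real martingale and $t_0<\dots<t_m$. Suppose that $A_i:=m\langle M\rangle_{[t_{i-1},t_i]}\le1$ for all $i$, and put $v_i=\mathbb E[A_i\mid\mathcal F_{t_{i-1}}]$.

(a) If all $v_i\ge1/8$ and $0<r<1/2$, then
$$\mathbb P(\|M(t_m)\|_{\mathbb Z}\le r\mid\mathcal F_{t_0})\le9r^{1/8}+C_rm^{-1/2},$$
where $C_r$ depends only on $r$.

(b) If all $v_i\le7/m$, then
$$\mathbb P(|M(t_m)-M(t_0)|\ge\epsilon\mid\mathcal F_{t_0})\le2e^{7-\epsilon\sqrt{m/2}}.$$

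*Proof.* All expectations are conditional on $\mathcal F_{t_0}$.

(a) For $g(s,x)=s^{-1/16}e^{-x^2/(2s)}$ and $v\in[1/8,1]$,
$$
-\partial_sg+\frac v2\partial_x^2g=g\Big(\frac{1/16-v/2}{s}-\frac{(1-v)x^2}{2s^2}\Big)\le0 .
$$
The same inequality holds for $f(s,x)=\sum_{j\in\mathbb Z}g(s,x-j)$. The derivatives of $f$ up to order three are bounded on $[r^2,1+r^2]\times\mathbb R$.

Put $s_i=1+r^2-i/m$. Given $\mathcal F_{t_{i-1}}$, the $i$th increment of $M$ has mean zero and variance $v_i/m$. By the Burkholder–Davis–Gundy inequality, its third absolute moment is $O(m^{-3/2})$. Taylor's formula gives
$$
\mathbb Ef(s_i,M(t_i))\le\mathbb Ef(s_{i-1},M(t_{i-1}))+C_rm^{-3/2}.
$$
Now $f(s_0,\cdot)\le1+\sqrt{2\pi s_0}\le4$, while $f(r^2,x)\ge r^{-1/8}e^{-1/2}$ if $\|x\|_{\mathbb Z}\le r$. Sum over $i$ and apply Markov's inequality.

(b) Since $e^A\le1+2A$ on $[0,1]$, we have $\mathbb Ee^{\sum A_i}\le e^{14}$. Let $Y=M(t_m)-M(t_0)$, $S=\langle M\rangle_{[t_0,t_m]}$ and $z=\pm\sqrt{m/2}$. By the Cauchy–Schwarz inequality,
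$$
\mathbb Ee^{zY}\le\big(\mathbb Ee^{2zY-2z^2S}\big)^{1/2}\big(\mathbb Ee^{mS}\big)^{1/2}\le e^7 .
$$
Markov's inequality finishes the proof. ∎

**Lemma B.2.** Let $M$ be a continuous martingale on $[0,\frac12-\theta]$ with $d\langle M\rangle=\frac\Lambda2(\delta+\sin^2\pi M)\,dt$. For $\Lambda\ge4$,
$$
\mathbb E[\langle M\rangle_{[0,1/2-\theta]}\mid\mathcal F_0]\le5,\qquad
\mathbb P\big(\|M(\tfrac12-\theta)\|_{\mathbb Z}\ge\epsilon\mid\mathcal F_0\big)\le\frac{3\Lambda^{-3}+2e^{-\Lambda/8}}{\sqrt{2\epsilon}} .
$$

*Proof.* Put $\sigma=\sin^2\pi x$, $w=\delta+\sigma$ and $\phi=w^{1/4}$. Differentiating twice gives
$$
w\phi''=\pi^2w^{-3/4}\Big(\tfrac12w(1-2\sigma)-\tfrac34\sigma(1-\sigma)\Big)
\le\pi^2w^{-3/4}\Big(\tfrac34\delta-\tfrac14w\Big)\le\tfrac{\pi^2}4\big(3\Lambda^{-3}-\phi\big).
$$
By Itô's formula, the drift of $\phi(M)$ is at most $\frac{\pi^2\Lambda}{16}(3\Lambda^{-3}-\phi(M))$. Since $\phi\le2$,
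$$
\mathbb E[\phi(M(t))\mid\mathcal F_0]\le3\Lambda^{-3}+2e^{-\Lambda t/2}.
$$
The first bound follows by integrating $\frac\Lambda2w\le\Lambda\phi$. The second follows because $\phi(x)\ge\sqrt{2\|x\|_{\mathbb Z}}$. ∎

**Rescaling.** For a cycle $J=[t_0,t_0+\ell^2)$ and $t\in[0,1)$, the construction gives
$$a(t_0+\ell^2t,\ell x,\ell y)=a(t,x,y).$$
Hence the processes $\ell^{-1}X_k(t_0+\ell^2t)$, with the time-changed filtrations, satisfy the conclusions of Lemma A.2 with the same $a$. Rescaling preserves quietness, loudness, the zero input, and the Brownian increments of the other input.

To check either inequality of Definition 3.1 on all cycles, it is thus enough to check it on $[0,1)$, conditionally on $\mathcal F_0$, without using the initial values of the generated nodes or of the Brownian input. The next two proofs do this, and we omit the conditioning from the notation.

*Proof of Proposition 3.1.* The input is loud. Suppose that node $k-1$ is loud.

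Each of the $m$ cycles in the probing phase has length $1/(\Lambda m)$, and $a\le\Lambda$. Lemma B.1(a) therefore applies to $X_{k-1}$. For large $\Lambda$ it gives
$$\mathbb P(\|X_{k-1}(\tfrac12)\|_{\mathbb Z}\le r)\le\eta/6 .$$

In the amplifying phase, the bracket of $X_{k-1}$ grows at a $\mathcal G_0^{k-1}$-measurable rate. This includes the case $k-1=1$. Hence, for $t\in[\frac12,1]$, the increment $G=X_{k-1}(t)-X_{k-1}(\frac12)$ is centered Gaussian given $\mathcal G^{k-1}_{1/2}$.

For any centered Gaussian $G$ and any $x$ with $\|x\|_{\mathbb Z}>r$,
$$
\mathbb P(\|x+G\|_{\mathbb Z}\le5\epsilon)\le\frac{10\epsilon}{r-5\epsilon}\le\frac\eta{12}.
$$
Indeed, the event says that $G$ lies in a 1-periodic union of intervals of length $10\epsilon$, each at distance at least $r-5\epsilon$ from the origin. Attach to each one the adjacent interval of length $r-5\epsilon$ on the side facing the origin. The attached intervals are disjoint, and the Gaussian density on each is at least its maximum on the original interval.

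Combining the two estimates,
$$
\mathbb P\big(\psi(X_{k-1}(t))=1\big)\ge1-\eta/4\qquad\text{for }\tfrac12\le t\le1. \tag{2}
$$
Thus $\mathbb E\langle X_k\rangle_{[1/2,1)}\ge\frac\Lambda4(1-\eta/4)\ge\Lambda/8$, and node $k$ is loud. ∎

*Proof of Proposition 3.2.* The input is quiet. Suppose that nodes $1,\dots,k-1$ are quiet. Put $R=\lceil\Lambda^{3/2}\rceil$ and
$$
T_j=1\wedge\inf\{t\ge\tfrac12:\|X_j(t)\|_{\mathbb Z}\ge4\epsilon\}.
$$
Note that $T_1=1$. For $2\le j<k$, call node $j$ *bad* if at least one of the following occurs:

1. $\|X_j(\frac12-\theta)\|_{\mathbb Z}\ge\epsilon$;
2. $|X_j(\frac12)-X_j(\frac12-\theta)|\ge\epsilon$;
3. $|X_j(t)-X_j(\frac12)|\ge\epsilon$ for some $t\in[\frac12,T_{j-1}]$;
4. $|X_j(t)-X_j(T_{j-1})|\ge\epsilon$ for some $t\le1$ in $[T_{j-1},T_{j-1}+\frac1{2R}]$.

Lemma B.2 bounds the probability of the first event. Lemma B.1(b) bounds the second, because quietness gives $v_i\le7/\Lambda\le7/m$. On $[\frac12,T_{j-1})$ the bracket of $X_j$ grows at rate $\Lambda\delta/2$, so Doob's inequality bounds the third by $\Lambda\delta/(4\epsilon^2)$. In the fourth window the bracket grows by at most $\Lambda/(2R)$, so the exponential martingale inequality gives the bound $2e^{-\epsilon^2R/\Lambda}$. Altogether,
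$$
\mathbb P(j\text{ is bad})\le C\Lambda^{-3},
$$
where $C$ depends only on $\epsilon$ and $\kappa$.

If node $j$ is not bad, then $\|X_j(t)\|_{\mathbb Z}<4\epsilon$ for $\frac12\le t\le1\wedge(T_{j-1}+\frac1{2R})$. For such a node, $T_j<1$ implies $T_{j-1}<T_j-\frac1{2R}$.

Suppose that $T_{k-1}<1$ and that no node $j$ with $\max(2,k-R)\le j<k$ is bad. Iterating the last implication yields either $T_1<1$ or $T_{k-1-R}<\frac12$. Both are impossible. Hence, for large $\Lambda$ and uniformly in $k$,
$$
\mathbb P(T_{k-1}<1)\le CR\Lambda^{-3}\le\Lambda^{-1}.
$$

We now add up the expected quadratic variation of $X_k$. The reset phase contributes at most $5$, by Lemma B.2. The probing phase contributes at most $\Lambda\theta=1$. The amplifying phase contributes at most $\frac\Lambda4(\delta+\mathbb P(T_{k-1}<1))\le1$. The total is at most $7$, so node $k$ is quiet. ∎

*Proof of Theorem 2.1(b).* Let $\varphi(x)=1\wedge(\Lambda^{-1/4}|x|-1)^+$. For the zero input, Proposition 3.2 gives $\mathbb EX_q(1)^2\le7$. Hence $\mathbb E\varphi(X_q(1))\le7\Lambda^{-1/2}\le\eta$.

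For the Brownian input, (2) shows that the time in $[\frac12,1]$ during which $\psi(X_{q-1})\ne1$ has mean at most $\eta/8$. With probability at least $1-\eta/2$ this time is at most $\frac14$, and then $S:=\langle X_q\rangle_{[1/2,1)}\ge\Lambda/8$. Given $\mathcal G^q_{1/2}$, the variable $X_q(1)$ is Gaussian with variance $S$. Therefore, for large $\Lambda$,
$$
1-\mathbb E\varphi(X_q(1))\le\mathbb P\big(|X_q(1)|\le2\Lambda^{1/4}\big)\le\frac\eta2+\frac{4\Lambda^{1/4}}{\sqrt{\pi\Lambda/4}}\le\eta .\qquad∎
$$

*Proof of Theorem 2.1(c).* Apply Lemma A.1 to the two inputs in (b). This gives solutions $\mu_0$ and $\mu_1$ under which $\varphi(X(1))$ has mean at most $\eta$ and at least $1-\eta$, respectively. The equation $\mu Q=\mu$ is linear, so $\mu=\frac12(\mu_0+\mu_1)$ is a solution.

Draw a fair bit $Z$, then draw $X_1\sim\mu_Z$, and put $\Phi_k=\varphi(X_k(1))$. All the $\Phi_k$ have the same law, and $\mathbb E(\Phi_k-Z)^2\le\eta$. Their standard deviation is thus at least $\frac12-\sqrt\eta\ge\frac25$, and $\|\Phi_q-\Phi_1\|_2\le2\sqrt\eta\le\frac15$. Consequently,
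$$
\mathrm{Corr}(\Phi_1,\Phi_q)=1-\frac{\|\Phi_q-\Phi_1\|_2^2}{2\,\mathrm{Var}\,\Phi_1}\ge1-13\eta .
$$
Finally, $\|\mathbb E[\Phi_q\mid X_1]-\Phi_1\|_2\le\frac15$. So $\mathbb E[\Phi_q\mid X_1]$ has standard deviation at least $\frac15$, and $\mathcal D_q(\varphi;\mu)\ge\frac1{25}$. ∎

### B.2 Proof of Theorem 2.2

Write $h=h_\alpha$ and $\beta=\alpha/2<\frac12$. Fix $\rho$, depending only on $\alpha$, with $1/(1-\beta)<\rho<2$. Constants $C$ depend only on the quantities listed in the theorem.

Let $a^\varepsilon,b^\varepsilon$ be mollifications of $a,b$ in $(x,y)$ at scale $\varepsilon$. They satisfy the same ellipticity, boundedness and Hölder bounds, and differ from $a,b$ by at most $h(t)\varepsilon^\alpha$. For a path $\omega$, define an operator on functions of $x=(x_2,\dots,x_q)$ by
$$
L_t=\sum_{k=2}^q\Big(\tfrac12a^\varepsilon(t,x_k,x_{k-1}):\nabla_k^2+b^\varepsilon(t,x_k,x_{k-1})\cdot\nabla_k\Big),\qquad x_1:=\omega(t).
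$$
Given $f\in C_b^\infty$ and $t_*\le T$, let $u$ solve the backward Kolmogorov equation $u(t)=f+\int_t^{t_*}L_su(s)\,ds$. For fixed $\varepsilon$, all spatial derivatives of the coefficients are bounded, and hence so are those of $u$. Put
$$
K_k=\|\nabla_kf\|_\infty,\qquad D_k(t)=\|\nabla_ku(t)\|_\infty+\|\nabla_k^2u(t)\|_\infty,\qquad D_{q+1}=0 .
$$

**Lemma B.3.** There are $C$ and an integer $n_0$, independent of $q,\varepsilon,\omega,f,t_*$, such that for all integers $n\ge n_0$ and $2\le k\le q$,
$$
\|D_k\|_{L^\rho(0,t_*)}\le C2^n\sum_{j=k}^q(Cn^{-\beta})^{j-k}K_j .
$$

*Proof. Step 1: freezing one node.* Fix $k$ and $z\in\mathbb R^N$. Let $L^z$ be obtained from $L$ by replacing $x_k$ with $z$ in all coefficients, and let $P_{t,s}$ be its transition operator. Only the terms of nodes $k$ and $k+1$ change. Hence $g_s=(L_s-L_s^z)u(s)$ satisfies
$$
|g_s(y)|\le Ch(s)\,|y_k-z|^\alpha\,(D_k+D_{k+1})(s).
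$$
Duhamel's formula reads
$$u(t)=P_{t,t_*}f+\int_t^{t_*}P_{t,s}g_s\,ds .$$

Under $L^z$, the nodes other than $k$ evolve without reference to node $k$ or its noise. Conditionally on them, node $k$ at time $s$ is Gaussian with some mean $x_k+v$ and covariance $\Sigma$. Here $|v|\le\Lambda(s-t)$ and $\lambda(s-t)I\le\Sigma\le\Lambda(s-t)I$, and neither $v$ nor $\Sigma$ depends on $x_k$.

Differentiate this Gaussian density in $x_k$, and then set $x_k=z$. For $i=1,2$ we get
$$
|\nabla_k^iP_{t,s}g_s(x)|\le C(s-t)^{(\alpha-i)/2}h(s)(D_k+D_{k+1})(s).
$$
Also $\nabla_kP_{t,t_*}f=P_{t,t_*}\nabla_kf$, so $|\nabla_k^iP_{t,t_*}f|\le CK_k(t_*-t)^{(1-i)/2}$. Since $z$ is arbitrary,
$$
D_k(t)\le CK_k(t_*-t)^{-1/2}+\mathcal K(D_k+D_{k+1})(t),\qquad
\mathcal Kg(t):=C\int_t^{t_*}(s-t)^{\beta-1}h(s)g(s)\,ds. \tag{3}
$$

*Step 2: iteration.* Define $\rho'$ by $1/\rho'=1/\rho+\beta$. Our choice of $\rho$ gives $\rho'>1$. By the Hardy–Littlewood–Sobolev inequality, convolution with $|t|^{\beta-1}$ is bounded from $L^{\rho'}(\mathbb R)$ to $L^\rho(\mathbb R)$.

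Split $[0,t_*]$ into consecutive intervals $I_1,\dots,I_n$ on which $h^{1/\beta}$ has equal integrals. Hölder's inequality gives
$$
\|\mathcal K(g1_{I_j})\|_{L^\rho}\le C\|h\|_{L^{1/\beta}(I_j)}\|g\|_{L^\rho(I_j)}\le Cn^{-\beta}\|g\|_{L^\rho(I_j)} .
$$
Moreover, $\mathcal K(g1_{I_j})$ vanishes on $I_i$ when $i>j$. For the norm $\|g\|_*=\max_i2^{i-n}\|g\|_{L^\rho(I_i)}$, summing a geometric series yields
$$
\|\mathcal Kg\|_*\le Cn^{-\beta}\|g\|_*,\qquad \|g\|_*\le\|g\|_{L^\rho}\le2^n\|g\|_* .
$$
Choose $n_0$ so that this operator norm is at most $\frac12$ for $n\ge n_0$. The function $(t_*-t)^{-1/2}$ lies in $L^\rho$ because $\rho<2$, and $\|D_k\|_*$ is finite. So (3) gives
$$\|D_k\|_*\le CK_k+Cn^{-\beta}\|D_{k+1}\|_* .$$
Iterating over $k$ proves the lemma. ∎

*Proof of Theorem 2.2.* Let $\mathbf X=(X_2,\dots,X_q)$ solve the joint martingale problem with the original coefficients $a,b$ and a deterministic input $\omega'$. The input enters only the coefficients of node 2. Itô's formula for $u(t,\mathbf X(t))$ and the bound $\int hD_k\,dt\le C\|D_k\|_{L^\rho}$ give, for $s\le t_*$,
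$$
\big|\mathbb E[f(\mathbf X(t_*))\mid\mathcal F_s]-u(s,\mathbf X(s))\big|
\le C1_{\{\omega\ne\omega'\}}\|D_2\|_{L^\rho}+C\varepsilon^\alpha\sum_{k=2}^q\|D_k\|_{L^\rho}. \tag{4}
$$
By Lemma B.3, the last term tends to zero as $\varepsilon\to0$ with $q$ fixed.

*The generator is well defined.* Take $q=2$ and $\omega=\omega'$. By (4), every solution started from $x$ at time $s$ has $\mathbb Ef(X_2(t_*))=\lim_{\varepsilon\to0}u(s,x)$. Now apply (F1) and (F2). Lemma A.2 then shows that (4) applies to the chain of Definition 2.1.

*The rate.* By approximation, we may assume $\varphi\in C_b^\infty$. Take $f(x)=\varphi(x_q)$, $\omega=0$ and $s=0$. The law of $\mathbf X(0)$ does not depend on the input. Apply (4) to two inputs, use Lemma B.3 with $n=n_0q$, and let $\varepsilon\to0$. This gives
$$
\Delta_q(\varphi)^{1/2}\le CK\,2^{n_0q}(Cq^{-\beta})^{q-2}\le K\,c^{q/2}(q!)^{-\beta}.
$$

*Existence and uniqueness.* Existence follows from Lemma A.1. For uniqueness, let $\mathbf Z_l$ denote the last $l$ nodes of a chain of length $q$. Fix $f\in C_b^\infty$ on $l$ nodes, times $s<t_*$, and $\gamma>0$. We claim that there are $l'\ge l$ and $g\in C_b^\infty$ such that, for every $q>l'$ and every input law,
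$$
\big|\mathbb E[f(\mathbf Z_l(t_*))\mid\mathcal F_s]-g(\mathbf Z_{l'}(s))\big|\le\gamma . \tag{5}
$$
Conditionally on the paths $X_1,\dots,X_{q-l'}$, the last $l'$ nodes form a chain with a deterministic input. Apply (4) to this chain with $\omega=0$. In Lemma B.3 fix $n$ with $Cn^{-\beta}\le\frac12$. Then $\|D_2\|_{L^\rho}\to0$ as $l'\to\infty$, uniformly in $\varepsilon$. Choose $l'$ large, then $\varepsilon$ small, and set $g=u(s,\cdot)$. The tower property gives (5).

Now let $F=\prod_if_i(X_q(t_i))$ be a finite product with $f_i\in C_b^\infty$. Apply (5) repeatedly, from the largest time down to time $0$, where the nodes are i.i.d. copies of $\xi$. This shows that, for any tolerance and all large $q$, the mean $\mathbb EF$ lies within that tolerance of a number that does not depend on the input law. If the input law is a solution $\mu$, then $X_q\sim\mu$ for every $q$. Hence any two solutions have the same finite-dimensional distributions. ∎

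### B.3 Proof of Theorem 2.3

Since $\sum_jc_j=\frac12$, we have $\frac12\le a\le\frac32$. The bound $\sum_j2^{-j\alpha}\min(2,2^j|z|)\le C|z|^\alpha$ shows that $a$ is $\alpha$-Hölder. The function $\varphi$ is 2-Lipschitz.

Let $(X_k)_{k\in\mathbb Z}$ be the stationary chain with marginal $\mu$. Its initial values are i.i.d. uniform on $[0,2\pi]$. For a finitely supported integer vector $n$, put
$$\chi_n(t)=\mathbb E\cos\Big(\sum_kn_kX_k(t)\Big).$$
Then $\chi_0=1$, and $\chi_n(0)=0$ for $n\ne0$. Let $e_k$ be the unit vectors and $d_k=e_k-e_{k-1}$. Apply Lemma A.2 to a finite window whose input lies to the left of the support of $n$. Itô's formula then gives, for $n\ne0$,
$$
\chi_n(t)=\frac14\int_0^te^{-|n|^2(t-s)/2}\sum_{k}\sum_{j\ge0}c_jn_k^2\big(\chi_{n+2^jd_k}(s)+\chi_{n-2^jd_k}(s)\big)\,ds. \tag{6}
$$

The weights in (6) are nonnegative and have total mass at most $\frac12$. So $w=\sup_{n,t}\max(-\chi_n(t),0)$ satisfies $w\le w/2$, and every $\chi_n$ is nonnegative. The shifts in (6) preserve $\sum_kn_k$. The same contraction, applied to $\sup|\chi_n(t)|$ over vectors with $\sum_kn_k\ne0$, shows that $\chi_n=0$ for these vectors.

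Given $q$, choose $\zeta=2^j$ with $q\le\zeta^2<4q$, and set $g_k=\chi_{\zeta(e_k-e_1)}$. Then $g_1=1$. For $k\ge2$, keeping a single term of (6) gives
$$
g_k(t)\ge\frac{c_j\zeta^2}4\int_0^te^{-\zeta^2(t-s)}g_{k-1}(s)\,ds .
$$
By induction, and since $c_j\ge c_0(4q)^{-\alpha/2}$,
$$
g_q(T)\ge e^{-\zeta^2T}\frac{(c_j\zeta^2T/4)^{q-1}}{(q-1)!}\ge e^{-4qT}\Big(\frac{c_0T}{4(4q)^{\alpha/2}}\Big)^{q-1}.
$$

The variable $Y=\cos(\zeta X_1(T))$ has mean $\chi_{\zeta e_1}(T)=0$, and $|Y|\le1$. By the Cauchy–Schwarz inequality and the positivity of $\chi$,
$$
\mathcal D_q(\varphi;\mu)^{1/2}\ge\mathbb E[\varphi(X_q(T))Y]
=\sum_{i\ge0}\frac{4^{-i}}2\big(\chi_{2^ie_q-\zeta e_1}(T)+\chi_{2^ie_q+\zeta e_1}(T)\big)\ge\frac{g_q(T)}{8q}.
$$
Squaring and using $q^q\le e^qq!$ gives $\mathcal D_q(\varphi;\mu)\ge c^q/(q!)^\alpha$, with $c>0$ depending only on $\alpha$ and $T$. ∎
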